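\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,url,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\KL{\mathrm{KL}}
\def\tg{\tilde{g}}
\def\tc{\tilde{c}}
\def\th{\tilde{h}}
\def\tH{\tilde{H}}
\def\hc{\hat{c}}

\title{On Jeffreys frequency centroids: The exact cost of normalization and a closed-form $1.001$-approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Center-based clustering of frequency histograms under the Jeffreys divergence needs a centroid on the probability simplex.
Nielsen (2013) expressed the unconstrained centroid with the Lambert $W$ function, and proved that normalizing it loses a factor of at most $1/w$, where $w$ is its mass. He left the exact worst case open.
We first determine this worst case for every $w$. It is unbounded, already for two histograms with two bins, and is asymptotic to $1/(2w\log\frac1w)$ as $w\to0$.
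We then give another closed formula, with the same number of evaluations of $W$, whose approximation factor is at most $1.001$ on {\em every} input.
Applying it $l$ times gives the factor $1+10^{1-2^{l+1}}$, again on every input.
Finally, we express the exact frequency centroid by means of a single integral.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction: Motivation and prior work}
%%%%%%%%%%%%%%%%%%%%%%

\subsection{Motivation: Centers for histogram clustering}

Texts and images are often summarized by histograms of words or visual features, which are then grouped by a $k$-means procedure.
Each pass of such a procedure recomputes one center per cluster.
A useful formula for the center must therefore be cheap, and it must be accurate whatever the cluster contains.

Superscripts index bins and subscripts index histograms. Logarithms are natural.
A {\em positive histogram} $x\in(0,\infty)^d$ has mass $w_x=\sum_i x^i$.
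Those of mass one are the {\em frequency histograms}, and they form the open simplex $\Delta_d$.
The Jeffreys divergence is the sum of the two sided Kullback-Leibler divergences:
$$
J(p,q)=\KL(p:q)+\KL(q:p)=\sum_{i=1}^d (p^i-q^i)\log\frac{p^i}{q^i}.
$$
Let $\tH=\{\th_1,\ldots,\th_n\}$ consist of frequency histograms, not all equal, with weights $\pi_j>0$ summing to one.
Put $J(x,\tH)=\sum_j\pi_jJ(x,\th_j)$.
The minimizer of this strictly convex function over positive histograms is the {\em Jeffreys positive centroid} $c$.
Its minimizer over $\Delta_d$ is the {\em Jeffreys frequency centroid} $\tc$.
The {\em approximation factor} of a center $x\in\Delta_d$ is
$$
\alpha_x=\frac{J(x,\tH)}{J(\tc,\tH)}\geq 1.
$$
We shall use the arithmetic, geometric and normalized geometric means
$$
a^i=\sum_j\pi_j\th_j^i,\qquad g^i=\prod_j(\th_j^i)^{\pi_j},\qquad \tg=\frac{g}{w_g},
$$
and the principal branch $W$ of the Lambert function, $W(z)e^{W(z)}=z$~\cite{Corless}.

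\subsection{Prior work and contributions}

Veldhuis~\cite{Veldhuis} computed $\tc$ by nested Newton-like iterations, and proposed the substitute $\frac{a+\tg}{2}$.
Nielsen and Nock~\cite{NielsenNock} studied the problem as a symmetrized Bregman centroid.
The closest work is that of Nielsen~\cite{Nielsen2013}, who proved that
\begin{equation}\label{eq:known}
c^i=\frac{a^i}{W(ea^i/g^i)},\qquad\mbox{and that}\qquad \alpha_{\tc'}\leq\frac1{w_c}\quad\mbox{for}\quad \tc'=\frac{c}{w_c}.
\end{equation}
His argument, which also yields an intermediate data-dependent estimate, bounds the excess cost $J(\tc',\tH)-J(\tc,\tH)$ by $J(\tc',\tH)-J(c,\tH)$.
He found $\tc'$ to be nearly optimal in experiments, and asked for its exact worst-case performance.
He also reduced the computation of $\tc$ to a scalar equation, to be solved by bisection or by a fixed-point iteration whose speed was assessed experimentally.
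More recently, the Jeffreys-Fisher-Rao and Gauss-Bregman centers were introduced as fast substitutes for $\tc$~\cite{Nielsen2024}, and their accuracy on histograms was also assessed experimentally.
We know of no earlier closed-form center with a proven factor that is independent of the data.

We improve the guarantee in Eq.~\ref{eq:known} in two ways.
First, we replace $1/w_c$ by the best possible function of $w_c$ (Theorem~\ref{thm:exact}).
This answers the question of~\cite{Nielsen2013}, and shows that $\tc'$ has no constant guarantee.
Second, we obtain a constant guarantee by changing the formula.
We use $\tg$ in place of $g$, and we restore the missing mass unevenly:
\begin{equation}\label{eq:new}
\hc^i=\frac{a^i}{W_i}\left(1+\frac{\tau}{1+W_i}\right),\qquad
W_i=W\!\left(\frac{ea^i}{\tg^i}\right),\qquad
\tau=\frac{1-\sum_k \frac{a^k}{W_k}}{\sum_k\frac{a^k}{W_k(1+W_k)}}.
\end{equation}
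Our main result, Theorem~\ref{thm:main}, is that $\hc\in\Delta_d$ and
$$
\alpha_{\hc}\leq 1+\min\left\{\frac1{1000},\ \frac{(1-w_c)^3}{27}\right\}.
$$

Section~\ref{sec:positive} finds the worst case of the normalized positive centroid.
Section~\ref{sec:frequency} proves the guarantee for $\hc$, iterates the construction, and gives an exact integral formula for $\tc$.
Section~\ref{sec:comparison} shows that $\hc$ has a smaller worst-case factor than each of the substitutes above, and Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%
\section{Jeffreys positive centroid and its normalization\label{sec:positive}}
%%%%%%%%%%%%%%%%%%%%%%

\subsection{A bin-wise form of the cost}

For $v>0$ and $b\in\mathbb{R}$, let
$$
\delta(v)=\frac1v-1-\log v,\qquad f_b(v)=(v-1)\log v+bv.
$$
The function $\delta$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb{R}$, with $\delta^{-1}(b)=1/W(e^{1+b})$.
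We have $f_b'(v)=b-\delta(v)$ and $f_b''(v)=(1+v)/v^2$.
Hence $f_b$ is minimal at $y=\delta^{-1}(b)$, and its minimum $M(b)$ satisfies
$$
M(b)=1-y-\log y,\qquad M'(b)=y.
$$

Put $b^i=\log(a^i/g^i)\geq0$. Expanding the divergence gives
$$
J(x,\tH)=I+F(x),\qquad F(x)=\sum_i a^if_{b^i}\!\left(\frac{x^i}{a^i}\right),\qquad I=\sum_j\pi_j\KL(\th_j:a).
$$
The constant $I$ is the Bregman information of~\cite{Banerjee}.
Since $\pi_j\th_j^i\leq a^i$, it satisfies $0\leq I\leq-\sum_j\pi_j\log\pi_j$.
In particular, $\alpha_x\leq F(x)/F(\tc)$.
For all $x\in\Delta_d$ and $\mu\in\mathbb{R}$, we have the Lagrangian bound
\begin{equation}\label{eq:dual}
F(x)=\mu+\sum_ia^if_{b^i-\mu}\!\left(\frac{x^i}{a^i}\right)\geq\mu+\sum_ia^iM(b^i-\mu).
\end{equation}
Equality holds exactly when $b^i-\delta(x^i/a^i)=\mu$ for all $i$, that is, when $x=\tc$ and $\mu$ is its Lagrange multiplier.
The next lemma measures the loss when these equations hold only approximately.

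\begin{lemma}\label{lem:residual}
If $R=b-\delta(v)\geq0$, then
$$
0\leq v-\delta^{-1}(b)\leq\frac{Rv^2}{1+v},\qquad f_b(v)-M(b)\leq\frac{R^2v^2}{2(1+v)}.
$$
Consequently, if $x\in\Delta_d$, $v^i=x^i/a^i$, and $R^i=b^i-\mu-\delta(v^i)\geq0$ for all $i$, then
\begin{equation}\label{eq:gap}
F(x)-F(\tc)\leq\sum_ia^i\frac{(R^iv^i)^2}{2(1+v^i)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\delta^{-1}(b)$. As $f_b'(v)=R\geq0$, we have $y\leq v$.
The function $f_b''$ decreases, so it is at least $K=(1+v)/v^2$ on $[y,v]$.
Thus $R\geq K(v-y)$ and $f_b(v)-f_b(y)\leq R(v-y)-\frac K2(v-y)^2\leq\frac{R^2}{2K}$.
For Eq.~\ref{eq:gap}, apply the identity in Eq.~\ref{eq:dual} to $x$ and the inequality to $\tc$.
\end{proof}

In this notation, the positive centroid is $c^i=a^iu^i$ with $u^i=\delta^{-1}(b^i)\in(0,1]$.
Its mass $w=w_c=\sum_ia^iu^i$ is less than one, because the histograms are not all equal.
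Direct substitution, and Eq.~\ref{eq:dual} with $\mu=0$, give
\begin{equation}\label{eq:values}
F(\tc')=\frac1w-1-\sum_ia^i\log u^i,\qquad F(\tc)\geq F(c)=\sum_ia^i(1-u^i-\log u^i).
\end{equation}
The excess-cost estimate of~\cite{Nielsen2013} is therefore
\begin{equation}\label{eq:oldgap}
F(\tc')-F(c)=\frac{(1-w)^2}{w}.
\end{equation}
We also record the gradient at $\tc'$:
\begin{equation}\label{eq:grad}
\partial_iF(\tc')=\delta(u^i)-\delta(u^i/w)=\frac{1-w}{u^i}-\log w.
\end{equation}
These facts about $F$ hold for any $a\in\Delta_d$ and any nonzero $b\geq0$, whether or not the pair $(a,b)$ comes from a set of histograms.

\subsection{The exact worst-case factor}

The following concavity property will reduce the worst case to two bins.

\begin{lemma}\label{lem:concave}
Let $\mu\neq0$, $\rho\in\mathbb{R}$, and $L(u)=M(\delta(u)-\mu)+\rho\log u$ for $0<u\leq1$.
Then $L'(u)$ is a strictly concave function of $1/u$.
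If the tangent line $T$ to $L$ at some $u_0<1$ satisfies $T(1)=L(1)$, then $L\geq T$ on $(0,1]$.
\end{lemma}

\begin{proof}
Put $U=1/u\geq1$ and define $V>0$ by $V+\log V=U+\log U-\mu$.
Then $M'(\delta(u)-\mu)=1/V$ and $\delta'(u)=-U(U+1)$. Hence
$$
L'(u)=\rho U-G(U),\qquad G(U)=\frac{U(U+1)}{V}.
$$
Let $r=\frac{U+1}{V+1}$, so that $\frac{dV}{dU}=\frac{rV}{U}$.
We find $VG'=2U+1-(U+1)r$. Differentiating again and using $rV=U+1-r$,
$$
UVG''=2U-(4U+1)r+2(U+1)r^2-r^3=(2U-r)(r-1)^2.
$$
Here $r<U+1\leq2U$, and $r\neq1$ because $\mu\neq0$. So $G''>0$, which is the first claim.

The function $(L-T)'$ vanishes at $u_0$ and, by Rolle's theorem, at some $u_1\in(u_0,1)$.
By strict concavity in $1/u$, it is positive on $(u_0,u_1)$ and negative on $(0,u_0)\cup(u_1,1]$.
Since $L-T$ vanishes at $u_0$ and at $1$, it is nonnegative on $(0,1]$.
\end{proof}

Fix $w\in(0,1)$. For $0<u<w$ and $0<z<1$, put $q=q(u)=\frac{1-w}{1-u}$ and
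$$
N(u)=\frac1w-1-q\log u,\qquad D(u,z)=(z-q)\log\frac{z(1-q)}{q(1-z)}+z\,\delta(u).
$$
Define
$$
\Phi(w)=\sup_{0<u<w,\ 0<z<1}\frac{N(u)}{D(u,z)}.
$$

\begin{theorem}\label{thm:exact}
Every weighted set of frequency histograms satisfies $\alpha_{\tc'}\leq\Phi(w_c)$.
For all $w\in(0,1)$, $n\geq2$ and $d\geq2$, the supremum of $\alpha_{\tc'}$ over the weighted sets of $n$ histograms with $d$ bins and $w_c=w$ equals $\Phi(w)$.
\end{theorem}

\begin{proof}
We use a supporting line, as is classical for moment problems~\cite{Kemperman}.
Consider the two-bin model $a=(1-q,q)$, $b=(0,\delta(u))$.
Its positive centroid has mass $1-q+qu=w$, and in this model $F(\tc')=N(u)$ and $F((1-z,z))=D(u,z)$.
Let $D(u)=\min_zD(u,z)$. This function is positive by Eq.~\ref{eq:values}, and continuous by the implicit function theorem.

{\em The supremum defining $\Phi$ is attained.}
The two partial derivatives in Eq.~\ref{eq:grad} differ, so $\tc'$ is not optimal and $N(u)/D(u)>1$.
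As $u\to0$, Eq.~\ref{eq:values} gives $D(u)\geq-q\log u\to\infty$, so the ratio tends to $1$.
As $u\to w$, we have $q\to1$, and Eq.~\ref{eq:dual} with $\mu=\delta(w)$ gives
$$
\liminf D(u)\geq\delta(w)+M(0)=\delta(w)=\lim N(u).
$$
So the ratio tends to $1$ there too, and $\Phi(w)$ is attained at some $(u_0,z_0)$.

{\em Upper bound.}
Let $\rho=1/\Phi(w)$, and let $\mu$ be the Lagrange multiplier of the model at $u_0$.
We have $\mu\neq0$, since otherwise $\tc=c$, whose mass is $w<1$. Put
$$
E(u)=\mu+q(u)M(\delta(u)-\mu)+(1-q(u))M(-\mu).
$$
The smooth functions $D(u,z_0)-E(u)$ and $D(u,z_0)-\rho N(u)$ are nonnegative on $(0,w)$, by Eq.~\ref{eq:dual} and by the definition of $\Phi$ respectively. Both vanish at $u_0$.
Hence $E-\rho N$ and its derivative vanish at $u_0$.
With $L$ as in Lemma~\ref{lem:concave},
$$
E(u)-\rho N(u)=\mu-\rho\left(\frac1w-1\right)+L(1)-(1-w)\frac{L(1)-L(u)}{1-u}.
$$
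The vanishing of the derivative says that the tangent $T$ to $L$ at $u_0$ passes through $(1,L(1))$.
The vanishing of the value then says that $\mu+T(w)=\rho(\frac1w-1)$.
Now take any input with $w_c=\sum_ia^iu^i=w$.
Eqs.~\ref{eq:dual} and~\ref{eq:values} and Lemma~\ref{lem:concave} give
$$
F(\tc)-\rho F(\tc')\geq\mu-\rho\left(\frac1w-1\right)+\sum_ia^iL(u^i)\geq\mu-\rho\left(\frac1w-1\right)+T(w)=0.
$$
Thus $\alpha_{\tc'}\leq\Phi(w)$.

{\em Sharpness.}
For $p$ near $q(u_0)$ and small $\epsilon>0$, take
\begin{equation}\label{eq:realize}
\th_1=(1-p,p),\qquad \th_2=(1-\eta,\eta),\qquad \eta=pe^{-\delta(u_0)/\epsilon},\qquad\pi=(1-\epsilon,\epsilon).
\end{equation}
As $\epsilon\to0$, uniformly in $p$, we have $I\to0$, $a\to(1-p,p)$, $b\to(0,\delta(u_0))$ and $w_c\to1-p(1-u_0)$.
The intermediate value theorem gives $p=p_\epsilon\to q(u_0)$ for which $w_c=w$ exactly.
Then $J(\tc',\tH)\to N(u_0)$ and $J((1-z_0,z_0),\tH)\to D(u_0,z_0)$, so $\alpha_{\tc'}\to\Phi(w)$.
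For larger $d$ and $n$, split a bin into equal parts and share a weight among copies of a histogram. This changes neither $w_c$ nor the two costs.
\end{proof}

We now describe the size of $\Phi$. Let
$$
\gamma=\sup_{0<u<1}\frac{(1-u)^2}{2(1+u)(1-u-\log u)}\qquad(\mbox{numerically, }\gamma\approx0.115).
$$

\begin{corollary}\label{cor:size}
For $0<w<1$,
$$
\Phi(w)\leq1+\min\left\{\gamma\,\frac{(1-w)^2}{w^2},\ \frac{(1-w)^2}{w(1-w-\log w)}\right\}<\frac1w.
$$
Moreover, $\Phi(w)-1\sim\gamma(1-w)^2$ as $w\to1$, and $\Phi(w)\sim\frac{1}{2w\log(1/w)}$ as $w\to0$.
\end{corollary}

\begin{proof}
Apply Eq.~\ref{eq:gap} to $\tc'$ with $\mu=1-w-\log w$.
Here $v^i=u^i/w$, and $R^i=(1-w)(1/u^i-1)\geq0$ by Eq.~\ref{eq:grad}.
Using $w+u^i\geq w(1+u^i)$ and Eq.~\ref{eq:values},
$$
F(\tc')-F(\tc)\leq\sum_ia^i\frac{(1-w)^2(1-u^i)^2}{2w(w+u^i)}\leq\gamma\,\frac{(1-w)^2}{w^2}F(\tc).
$$
The second bound follows from Eq.~\ref{eq:oldgap} and Jensen's inequality $F(c)\geq1-w-\log w$.

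Let $w\to1$ with $u$ fixed, so that $q\to0$.
Near $v=u$, the function $\varphi(v)=D(u,qv)/q$ converges to $f_{\delta(u)}$ uniformly, together with its first two derivatives.
We have $\varphi(u/w)=N(u)/q\to1-u-\log u$, and $\varphi'(u/w)=(1-w)(1/u-1)$ by Eq.~\ref{eq:grad}.
By Taylor's formula, a Newton step from $u/w$ lowers $\varphi$ by $(1+o(1))\frac{(1-w)^2(1-u)^2}{2(1+u)}$.
Since $u$ is arbitrary, $\liminf\frac{\Phi(w)-1}{(1-w)^2}\geq\gamma$, which matches the upper bound.

Let $w\to0$.
The choice $u=z=w/2$ gives $N\geq\frac1w-1$ and $D\leq2\log\frac2w+2$, which is the required lower bound on $\Phi$.
For the upper bound, note that $1-q\leq w$ and $\delta(u)\geq\frac1w-1$ for all $u<w$.
If $z\geq\sqrt w$, then $D(u,z)\geq(1-w)/\sqrt w$.
If $z<\sqrt w$, then $q(1-z)\geq q-z\geq\theta$, where $\theta=1-w-\sqrt w$, and so
$$
D(u,z)\geq\theta\left(\log\frac{\theta}{zw}+\frac zw\right)\geq\theta\left(\log\theta+2\log\frac1w+1\right).
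$$
Thus $D(u)\geq(2-o(1))\log\frac1w$ uniformly in $u$.
As $D(u)\geq-q\log u$, we have $\frac{N(u)}{D(u)}\leq1+\frac1{wD(u)}$, and the claim follows.
\end{proof}

The quadratic behavior near $w=1$ agrees with the small errors observed in~\cite{Nielsen2013}.
The behavior near $w=0$ shows that a uniform guarantee needs another center.

%%%%%%%%%%%%%%%%%%%%%%
\section{Jeffreys frequency centroid\label{sec:frequency}}
%%%%%%%%%%%%%%%%%%%%%%

Write the multiplier as $\mu=\log(t/w_g)$ with $t>0$.
The bin-wise minimizers in Eq.~\ref{eq:dual} are then
\begin{equation}\label{eq:curve}
c^i(t)=\frac{a^i}{W_i(t)}=\frac te\,\tg^ie^{W_i(t)},\qquad W_i(t)=W\!\left(\frac{ea^i}{t\tg^i}\right).
\end{equation}
This is the curve used in~\cite{Nielsen2013}, with $t=e^{-\lambda}$. Let $s(t)=\sum_ic^i(t)$. Differentiation gives
$$
\frac{dc^i}{dt}=\frac{c^i(t)}{t(1+W_i(t))}=\frac{\tg^i}{e}\,\frac{e^{W_i(t)}}{1+W_i(t)}.
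$$
The function $e^y/(1+y)$ increases from $1$ on $y\geq0$, and $W_i$ decreases with $t$.
So $s$ is concave, with $s'\geq1/e$ and $s(0^+)=0$.
There is thus a unique $t^*$ with $s(t^*)=1$, and $\tc=c(t^*)$ by Eq.~\ref{eq:dual}.

\subsection{A uniformly guaranteed approximation}

We first locate $t^*$ and relate it to the optimal cost. The inequality $t^*\geq1$ is known~\cite{Veldhuis,Nielsen2013}.

\begin{lemma}\label{lem:tstar}
We have $0\leq\log t^*\leq1-w_g\leq2(1-w_c)$, and in particular $1\leq t^*<e$. Moreover, $F(\tc)\geq2(t^*-1)$.
\end{lemma}

\begin{proof}
Let $V_i=W_i(t^*)=a^i/\tc^i$, so that $\sum_i\tc^i=\sum_i\tc^iV_i=1$.
By Eq.~\ref{eq:curve},
$$
t^*=\sum_i\tc^ie^{1-V_i}\geq\sum_i\tc^i(2-V_i)=1.
$$
Let $V_k$ be the smallest $V_i$. The same identity gives $t^*\leq e^{1-V_k}$.
Since $a^k\geq g^k$,
$$
V_ke^{V_k}=\frac{ea^k}{t^*\tg^k}\geq\frac{ew_g}{t^*}\geq w_ge^{V_k}.
$$
So $V_k\geq w_g$ and $\log t^*\leq1-w_g$.
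Summing $g^i=a^iu^ie^{1-1/u^i}\geq a^i(2u^i-1)$ gives $w_g\geq2w_c-1$.

The equality case of Eq.~\ref{eq:dual} reads
$$
F(\tc)=\log t^*-\log w_g+\sum_i\tc^iV_i\log V_i.
$$
For $V>0$ we have $V\log V\geq e^{1-V}+2V-3$. Indeed, the two sides agree to first order at $V=1$, and their second derivatives satisfy $1/V\geq e^{1-V}$.
The last sum is therefore at least $t^*-1$.
Finally, $-\log w_g\geq1-w_g\geq\log t^*$, and $2\log t\geq t-1$ on $[1,e]$ by concavity.
\end{proof}

To return from $c(t)$ to the simplex, we follow the tangent to the curve.
For $1\leq t\leq t^*$, one {\em round} computes
\begin{equation}\label{eq:round}
\tau(t)=\frac{1-s(t)}{ts'(t)},\qquad x^i(t)=c^i(t)\left(1+\frac{\tau(t)}{1+W_i(t)}\right),\qquad t^+=t\,(1+\tau(t)).
\end{equation}
Then $\tau(t)\geq0$ and $x(t)\in\Delta_d$.
The number $t^+$ is the Newton iterate for $s=1$, so $t\leq t^+\leq t^*$ by concavity. In particular, $\tau(t)<e-1$.
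The center of Eq.~\ref{eq:new} is $\hc=x(1)$.

\begin{lemma}\label{lem:round}
Let $1\leq t\leq t^*$, $\tau=\tau(t)$, and $\beta(\tau)=\frac{e-1-\tau}{1+\tau}$. Then
$$
F(x(t))-F(\tc)\leq\frac{27}{2048\,e}\,\tau^4\beta(\tau),\qquad\tau(t^+)\leq\frac18\,\tau^2\beta(\tau).
$$
\end{lemma}

\begin{proof}
Fix a bin and abbreviate
$$
W=W_i(t),\qquad B=B_i=1+W,\qquad v=\frac{x^i(t)}{a^i}=\frac{B+\tau}{WB},\qquad m=\frac{W\tau}{B+\tau}.
$$
Then $1/v=W-m$ and $1+m=\frac{B(1+\tau)}{B+\tau}$.
We apply Lemma~\ref{lem:residual} with the multiplier $\log(t^+/w_g)$.
Since $b^i-\log(t/w_g)=\delta(1/W)$, the residual is
$$
R=\delta(1/W)-\log(1+\tau)-\delta(v)=m-\log(1+m).
$$
From $\frac{2m}{2+m}\leq\log(1+m)\leq m$ we get
$$
0\leq R\leq\frac{m^2}{2+m}\leq\frac{m^2}{2\sqrt{1+m}}.
$$
Furthermore,
$$
\frac{m^2v^2}{1+v}=\frac{\tau^2W}{B(B^2+\tau)}\leq\frac{\tau^2W}{B^3},\qquad
\frac{m^2}{1+m}=\frac{\tau^2W^2}{(1+\tau)B(B+\tau)}\leq\frac{\tau^2W^2}{(1+\tau)B^2}.
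$$
The maxima of $W^3/B^4$ and $W/B^2$ over $W>0$ are $27/256$ and $1/4$. Hence
\begin{equation}\label{eq:perbin}
\frac{R^2v^2}{2(1+v)}\leq\frac{\tau^4W^3}{8(1+\tau)B^5}\leq\frac{27\,\tau^4}{2048\,(1+\tau)B},\qquad
\frac{Rv^2}{1+v}\leq\frac{\tau^2W}{2B^3}\leq\frac{\tau^2}{8B}.
\end{equation}

It remains to sum over the bins. By Eq.~\ref{eq:curve} and $e^{-W}\leq1/B$,
$$
x^i(t)-\frac{t^+}{e}\tg^i=c^i(t)\left(1+\frac\tau B-(1+\tau)e^{-W}\right)\geq c^i(t)\frac WB=\frac{a^i}{B}.
$$
Summing, and using $t^+\geq1+\tau$, we obtain
\begin{equation}\label{eq:sum}
\sum_i\frac{a^i}{B_i}\leq1-\frac{t^+}{e}\leq\frac{(1+\tau)\beta(\tau)}{e}.
\end{equation}
Eqs.~\ref{eq:gap}, \ref{eq:perbin} and~\ref{eq:sum} give the first claim.
The first inequality of Lemma~\ref{lem:residual} gives in the same way
$$
1-s(t^+)=\sum_i\left(x^i(t)-c^i(t^+)\right)\leq\frac{\tau^2}{8}\left(1-\frac{t^+}{e}\right).
$$
Dividing by $t^+s'(t^+)\geq t^+/e$ yields $\tau(t^+)\leq\frac{\tau^2}8(\frac e{t^+}-1)\leq\frac{\tau^2}{8}\beta(\tau)$.
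\end{proof}

We need three numerical bounds.
For $0<\tau\leq e-1$ and $k\geq1$, the inequality $1+\tau\geq2\sqrt\tau$ gives
$$
\tau^k\beta(\tau)\leq\frac12\tau^{k-\frac12}(e-1-\tau)\leq\frac{1}{2k+1}\left(\frac{2k-1}{2k+1}\right)^{k-\frac12}(e-1)^{k+\frac12},
$$
the maximum being at $\tau=\frac{2k-1}{2k+1}(e-1)$.
For $k=1,2,3$ the right side is $0.4334\ldots$, $0.3597\ldots$ and $0.4096\ldots$, so
\begin{equation}\label{eq:num}
\tau\beta(\tau)<0.44,\qquad\tau^2\beta(\tau)<0.36,\qquad\tau^3\beta(\tau)<0.41.
\end{equation}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every weighted set of frequency histograms, the center $\hc$ of Eq.~\ref{eq:new} is a frequency histogram and satisfies
$$
\alpha_{\hc}\leq1+\min\left\{\frac1{1000},\ \frac{(1-w_c)^3}{27}\right\},\qquad
J(\hc,\tH)-J(\tc,\tH)\leq\frac{(1-w_c)^4}{4}.
$$
\end{theorem}

\begin{proof}
Let $\tau=\tau(1)$. If $\tau=0$, then $\hc=\tc$.
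Otherwise $F(\tc)\geq2(t^*-1)\geq2\tau>0$ by Lemma~\ref{lem:tstar}.
Lemma~\ref{lem:round} and Eq.~\ref{eq:num} give
$$
\alpha_{\hc}-1\leq\frac{27}{4096\,e}\,\tau^3\beta(\tau)<\frac{27\cdot0.41}{4096\,e}<\frac1{1000}.
$$
Next put $\sigma=\log(1+\tau)$. By Lemma~\ref{lem:tstar}, $\sigma\leq\min\{1,2(1-w_c)\}$.
We have $\tau=2e^{\sigma/2}\sinh\frac\sigma2\leq\sigma e^{\sigma/2+\sigma^2/24}\leq\sigma e^{2\sigma/3}$, so
$$
\tau^3\beta(\tau)\leq\sigma^3e^\sigma(e-e^\sigma)\leq\frac{e^2}{4}\sigma^3\leq2e^2(1-w_c)^3.
$$
Thus $\alpha_{\hc}-1\leq\frac{27e}{2048}(1-w_c)^3$, and $\frac{27e}{2048}<\frac1{27}$.
Finally, $\tau\leq(e-1)\sigma\leq2(e-1)(1-w_c)$ by convexity of the exponential.
Lemma~\ref{lem:round} then bounds the excess cost by $\frac{27e(e-1)}{512}(1-w_c)^4$, and $\frac{27e(e-1)}{512}<\frac14$.
\end{proof}

On every input, these two bounds are smaller than the corresponding bounds for $\tc'$ in Eqs.~\ref{eq:known} and~\ref{eq:oldgap}.
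Both centers take $d$ evaluations of $W$ and $O(nd)$ elementary operations.

\subsection{Arbitrarily fine approximation by repeated rounds}

Let $t_1=1$, $t_{l+1}=t_l^+$ and $\hc_l=x(t_l)$, as in Eq.~\ref{eq:round}.
Then $\hc_1=\hc$, and $\hc_l$ takes $ld$ evaluations of $W$.

\begin{theorem}\label{thm:rounds}
For every weighted set of frequency histograms and every $l\geq1$,
$$
\alpha_{\hc_l}\leq1+10^{1-2^{l+1}}.
$$
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} covers $l=1$. Let $l\geq2$, $\tau_l=\tau(t_l)$ and $\kappa=(e-1)/8$.
If $\tau_1=0$, every $\hc_l$ equals $\tc$, so assume $\tau_1>0$.
Lemma~\ref{lem:round} and Eq.~\ref{eq:num} give $\tau_2\leq0.055\,\tau_1$ and $\tau_2\leq0.045$, whence $\kappa\tau_2<10^{-2}$.
Since $\beta\leq8\kappa$, the same lemma gives $\tau_{k+1}\leq\kappa\tau_k^2$ for all $k$. Therefore
$$
\tau_l^4\leq\kappa^{-4}(\kappa\tau_2)^{2^l}\leq\kappa^{-3}\,\tau_2\,10^{2-2^{l+1}}.
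$$
Using Lemma~\ref{lem:round} once more, with $F(\tc)\geq2\tau_1$,
$$
\alpha_{\hc_l}-1\leq\frac{27\cdot8\kappa}{2048\,e}\cdot\frac{\tau_l^4}{2\tau_1}
\leq\frac{27\cdot0.055}{512\,e\,\kappa^2}\,10^{2-2^{l+1}}<2.4\cdot10^{-2^{l+1}}.
$$
\end{proof}

In exact arithmetic, two rounds thus give a relative error in cost of at most $10^{-7}$, and three rounds at most $10^{-15}$.
A factor $1+\epsilon$ takes $O(\log\log\frac1\epsilon)$ rounds, regardless of $n$, $d$, the weights and the smallest bin value.

\subsection{An exact integral formula}

The implicit equation $s(t)=1$ can also be removed altogether.
Expressing a root by an integral of a boundary argument is the method of Burniston and Siewert~\cite{BurnistonSiewert}.
It applies here because $W$ preserves the upper half-plane, a property used for integral representations in~\cite{Kalugin}.

We use the following standard facts~\cite{Corless}.
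The function $W$ is analytic off $(-\infty,-1/e]$, and extends continuously to the closed upper half-plane. We take these values on the cut.
It has positive imaginary part in the open upper half-plane and on $(-\infty,-1/e)$, and it is negative on $[-1/e,0)$.
Also, $W(z)=z+O(z^2)$ near $0$, and $|W(z)|\to\infty$ as $|z|\to\infty$.

\begin{theorem}\label{thm:integral}
The Jeffreys frequency centroid is $\tc^i=a^i/W(e^{\Lambda}a^i/\tg^i)$, where
$$
\Lambda=\frac1\pi\int_0^\infty\arg\left(1-\sum_{k=1}^d\frac{a^k}{W(-y\,a^k/\tg^k)}\right)\frac{dy}{y}
$$
and the argument is taken in $[0,\pi)$.
\end{theorem}

\begin{proof}
Let $\chi(z)=1-\sum_ka^k/W(za^k/\tg^k)$ and $z^*=e/t^*$. We must show that $\Lambda=\log z^*$.

For $z>0$ we have $\chi(z)=1-s(e/z)$. So $\chi$ is negative on $(0,z^*)$, has a simple zero at $z^*$, and is positive beyond.
In the open upper half-plane, $\mathrm{Im}\,\chi>0$.
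On the negative axis, either $\mathrm{Im}\,\chi>0$ or $\chi>1$.
Hence $\log\chi$, with argument in $[0,\pi]$, is analytic in the open upper half-plane and continuous on its closure, except at $0$ and $z^*$.

Apply Cauchy's theorem to $\log\chi(z)/z$ on the upper half of the annulus $\epsilon\leq|z|\leq R$, where $\epsilon<z^*<R$.
The singularity at $z^*$ is logarithmic, so a shrinking indentation around it contributes nothing.
Taking imaginary parts gives
$$
\pi\log\frac{z^*}{\epsilon}+\int_0^\pi\log|\chi(Re^{\mathrm{i}\theta})|\,d\theta-\int_\epsilon^R\arg\chi(-y)\frac{dy}y-\int_0^\pi\log|\chi(\epsilon e^{\mathrm{i}\theta})|\,d\theta=0.
$$
The first integral tends to $0$ as $R\to\infty$, since $\chi\to1$ at infinity.
As $\sum_k\tg^k=1$, we have $\chi(z)=-1/z+O(1)$ near $0$, so the last integral is $\pi\log\frac1\epsilon+o(1)$.
Letting $\epsilon\to0$ and $R\to\infty$ shows that the integral defining $\Lambda$ converges and that $\Lambda=\log z^*$.
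\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Worst-case comparison and discussion\label{sec:comparison}}
%%%%%%%%%%%%%%%%%%%%%%

We recall the two centers of~\cite{Nielsen2024}.
The Jeffreys-Fisher-Rao center is the Fisher-Rao midpoint of $a$ and $\tg$. Its bins are proportional to $(\sqrt{a^i}+\sqrt{\tg^i})^2$.
The Gauss-Bregman center is the limit obtained from the pair $(a,\tg)$ by repeatedly taking the arithmetic mean and the normalized geometric mean of the current pair.

\begin{proposition}\label{prop:others}
The factors of $\tc'$, of Veldhuis' center and of the Jeffreys-Fisher-Rao center are unbounded on pairs of equally weighted histograms with three bins.
The factor of the Gauss-Bregman center exceeds $1.016$ on some weighted pair of histograms with two bins.
\end{proposition}

\begin{proof}
Take $(p,1-p-\eta,\eta)$ and $(p,\eta,1-p-\eta)$ with $\eta=e^{-2/p}$, and let $p\to0$.
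Then $I\leq\log2$, $a=(p,\frac{1-p}2,\frac{1-p}2)$, $b^1=0$ and $b^2=b^3=\frac1p+O(1)$.
The point $(1-p,\frac p2,\frac p2)$ has cost $2\log\frac1p+O(1)$.
On the other hand, $F(x)\geq\sum_ib^ix^i$, so a center whose second bin stays bounded away from zero has cost $\Omega(1/p)$.
This is the case for all three centers. Veldhuis' center is at least $a/2$ bin-wise, the Jeffreys-Fisher-Rao center is at least $a/4$, and $\tc'\to(\frac12,\frac14,\frac14)$ because $\delta^{-1}(b^2)\sim p$.

For the last claim, take the model $a=(1-q,q)$, $b=(0,b_0)$ with $b_0=\delta(1/50)=49+\log50$.
By the construction of Eq.~\ref{eq:realize}, it is a limit of two-bin inputs with $I\to0$.
With two bins, both means lie between their arguments, so the Gauss-Bregman iterates bound nested intervals whose lengths at least halve.
Their limit is therefore continuous in $(a,\tg)$, and it suffices to treat the model.

Let $q\to0$. At each fixed step, the second bins divided by $q$ tend to the iterates of Gauss' arithmetic-geometric mean of $1$ and $k=e^{-b_0}$.
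By nesting, the second bin of the center divided by $q$ tends to $v=\mathrm{AGM}(1,k)$.
Its cost $F$ is thus $(f_{b_0}(v)+o(1))q$, while the center with second bin $q/50$ costs $(M(b_0)+o(1))q$.
The classical estimate $1<\frac{\pi}{2v\log(4/k)}<1+\frac{k^2}4$~\cite[Eqs.~19.8.5 and 19.9.2]{DLMF} gives $0.028928<v<0.028930$.
Hence $f_{b_0}(v)>4.971$, whereas $M(b_0)=0.98+\log50<4.8921$. The ratio exceeds $1.016$.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|l|}\hline
Center & Evaluations of $W$ & Worst-case factor\\ \hline\hline
Veldhuis~\cite{Veldhuis} & $0$ & $\infty$\\ \hline
Normalized positive centroid~\cite{Nielsen2013} & $d$ & $\infty$ (exactly $\Phi(w)$ given $w_c=w$)\\ \hline
Jeffreys-Fisher-Rao~\cite{Nielsen2024} & $0$ & $\infty$\\ \hline
Gauss-Bregman~\cite{Nielsen2024} & $0$ (iterative) & $>1.016$\\ \hline\hline
$\hc$ & $d$ & $\leq1.001$\\ \hline
$\hc_2$ & $2d$ & $\leq1+10^{-7}$\\ \hline
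$\hc_3$ & $3d$ & $\leq1+10^{-15}$\\ \hline
\end{tabular}
\caption{Proven worst-case factors over all weighted sets of frequency histograms.\label{tab}}
\end{table}

Table~\ref{tab} collects the bounds.
The bad inputs have bins that are extremely small in one histogram but not in another.
They are therefore compatible with the good average behavior reported for the earlier centers on image and random data.

%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion\label{sec:conclusion}}
%%%%%%%%%%%%%%%%%%%%%%

We have shown that
(1) the worst-case factor of the normalized Jeffreys positive centroid is exactly $\Phi(w_c)$, an unbounded function;
(2) a closed formula of the same computational cost always has factor at most $1.001$, and repeating it reduces the error bound doubly exponentially; and
(3) the exact Jeffreys frequency centroid is given by one integral.
In Jeffreys $k$-means, using $\hc$ in each cluster thus brings the cost of any given partition within $0.1\%$ of its cost with exact frequency centroids.
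We do not claim that $1.001$ is the best constant for $\hc$.

\end{document}
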